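\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spow}[2]{\langle #1\rangle^{#2}}

\title{Signal-Adaptive Trading with Finitely Many Forecasts:
Sharp Worst-Case Rates under Sublinear Temporary and
Linear Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

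\begin{document}
\maketitle

\begin{abstract}
Under linear temporary and exponentially decaying transient price impact, the optimal strategy of Neuman and Vo\ss{} uses a general finite-variation signal only through two forecasts. A forecast is a conditional expectation of future price changes with a fixed deterministic weight. We determine how much of this reduction survives when the temporary impact of fast trading grows like a power $\delta\in(0,1)$ of the speed. Over all signals of total variation at most $a$, the largest fraction of the optimal gain from the signal that $n$ forecasts can guarantee has exact order $a^{-\beta_n}$ for fixed $n$, where
\[
\beta_n=\frac{1-\delta^2}{2\delta\,((1+3\delta)n-2\delta)}.
\]
For square-root impact, $\beta_n=3/(10n-4)$. The upper bound allows arbitrary strategies that know the law of the signal, and explicit rules that do not know it attain the same order. We also show that order $\log a$ forecasts are necessary and sufficient for a sufficiently small constant fraction, even if the weights may be tuned to the law of the signal.
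\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 91G80, 41A46
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal portfolio liquidation, nonlinear price impact, predictive signals, certainty equivalence, lower bounds
\end{description}

\section{Introduction}

A trader who sells a large position pushes the price against herself. One part of this effect depends on her current speed and disappears when she stops. Another part accumulates and fades gradually. If she can predict price changes, she must weigh the profit from acting on her predictions against both kinds of impact. In doing so she also has to decide which predictions to compute, since every forecast must be estimated and kept up to date.

For linear impact this question has a simple answer. When impact is temporary, a single weighted forecast of future price changes suffices; see Cartea and Jaimungal~\cite{CJ}, Lehalle and Neuman~\cite{LN}, and Belak, Muhle-Karbe and Ou~\cite{BMO}. Neuman and Vo\ss~\cite{NV} added exponentially decaying transient impact, as in G\^arleanu and Pedersen~\cite{GP}, and solved the liquidation problem for a general finite-variation signal $A$. In their formula the signal appears only through two processes of the form
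\[
\E\Big[\int_{(t,T]} g(s)\,dA_s\,\Big|\,\mathcal F_t\Big],
\]
which we call \emph{forecasts}. The two weights $g$ are determined by the cost parameters, and they serve all signals at once.

Measured price impact, however, is closer to a square root than to a linear function, except at low speeds~\cite{Bucci}. Exact optimality of the linear formula cannot be expected in that case. One might still hope that its two forecasts, or some other finite collection, retain a fixed share of the value of every signal.

We show that they do not, and we find the exact order of the loss. We keep the model of~\cite{NV} and change only the temporary impact, which now grows like a power $\delta\in(0,1)$ at high speeds. Gains are measured against the best strategy that ignores the signal. Our main result says that the best $n$ forecasts guarantee a fraction of order $a^{-\beta_n}$ of the optimal gain over signals of total variation at most $a$, with $\beta_n$ as in the abstract. For square-root impact, the best two forecasts guarantee order $a^{-3/16}$, whereas for linear impact they lose nothing. The obstruction is a lack of information. It applies to every nonlinear and path-dependent use of the forecasts and of past prices.

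Our second result allows the weights to be tuned to the law of the signal. For $n\le\frac12\log a$, the worst-case fraction is then of order $n/\log a$, up to a factor logarithmic in this ratio. With or without tuning, the number of forecasts needed for a small constant fraction has exact order $\log a$. All constants depend on the cost parameters.

The closest work on nonlinear impact is by Brokmann, Itkin, Muhle-Karbe and Schmidt~\cite{BIMS}. In the signal model they study, a linear strategy with a tuned quadratic cost comes within $2\%$ of a numerical benchmark under power-law impact. Our second result shows that, in the present model, no guarantee of this kind holds uniformly over the signals of~\cite{NV}. Guasoni and Weber~\cite{GW} and Cay\'e, Herdegen and Muhle-Karbe~\cite{CHM} obtain asymptotically optimal strategies for small nonlinear temporary impact and given market dynamics. Abi Jaber et al.~\cite{ABDNT} treat nonlinear transient impact through a stochastic Fredholm equation, whose numerical solution uses conditional expectations at all future dates. For linear impact with general decay, Abi Jaber and Neuman~\cite{AN} and Smerlak~\cite{Sm} identify the forecasts that enter the optimal strategy. We are not aware of an earlier bound on the number of forecasts that nonlinear impact requires.

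The proofs adapt several classical ideas. Hiding a signal in the common kernel of $n$ functionals is standard in the theory of $n$-widths~\cite{Pinkus}. Bounding trading profits by the conjugate of a superlinear cost follows Guasoni and R\'asonyi~\cite{GR}. Our decomposition of strategies is a causal version of the truncation used in real interpolation~\cite{BL}. One of our trading rules is modelled on pathwise proofs of the Burkholder--Davis--Gundy inequalities~\cite{BS}.

Section~\ref{sec:setup} describes the model. The results are stated in Section~\ref{sec:main} and explained for square-root impact in Section~\ref{sec:ill}. All proofs are in Section~\ref{sec:proofs}.

\section{Model setup and problem formulation}\label{sec:setup}

Fix $T>0$. A \emph{signal model} consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with the usual conditions and an unaffected price $P=\bar M+A$. Here $\bar M$ is a square-integrable martingale, and the signal $A$ is predictable and c\`adl\`ag, with $A_0=0$ and square-integrable total variation. We write $\E_t$ for $\E[\,\cdot\,|\mathcal F_t]$.

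Let $\mathcal A$ be the set of progressively measurable selling rates $u$ with $\E\int_0^Tu_t^2dt<\infty$. The inventory and the price distortion are
\[
X^u_t\triangleq x-\int_0^tu_s\,ds,\qquad
Y^u_t\triangleq e^{-\rho t}y+\gamma\int_0^te^{-\rho(t-s)}u_s\,ds,
\]
and the trader maximizes
\begin{equation}\label{eq:J}
J(u)\triangleq\E\Big[\int_0^T\big((P_t-\kappa Y^u_t)u_t-\ell(u_t)-\phi(X^u_t)^2\big)dt
+X^u_TP_T-\varrho(X^u_T)^2\Big].
\end{equation}
The parameters $x,y\in\R$, $\kappa,\gamma,\rho>0$ and $\phi,\varrho\ge0$ are fixed. The choice $\ell(u)=\lambda u^2$ gives the functional of~\cite{NV}. We make the following assumption instead.

\begin{assumption}\label{ass}
The function $\ell\in C^2(\R)$ satisfies $\ell(0)=\ell'(0)=0$, and for some $\delta\in(0,1)$ and $c_\ell\ge1$,
\[
c_\ell^{-1}(1+|u|)^{\delta-1}\le\ell''(u)\le c_\ell(1+|u|)^{\delta-1}\qquad(u\in\R).
\]
\end{assumption}

Thus the temporary impact $\ell(u)/|u|$ has order $|u|$ at low speeds and order $|u|^\delta$ at high speeds. The cost may equal $\lambda u^2$ on any given bounded interval. We refer to $T,x,y,\kappa,\gamma,\rho,\phi,\varrho$ and $\ell$ as the \emph{cost parameters}.

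Let $u^0$ be the deterministic optimal rate for $A\equiv0$; see Lemma~\ref{lem:red}. The gain of a strategy and the value of the signal are
\[
\Gamma(u)\triangleq J(u)-J(u^0),\qquad V\triangleq\sup_{u\in\mathcal A}\Gamma(u).
\]
For a bounded Borel function $g:[0,T]\to\R$, the \emph{forecast with weight $g$} is the c\`adl\`ag process
\begin{equation}\label{eq:forecast}
\Phi^g_t\triangleq\E_t\Big[\int_{(t,T]}g(s)\,dA_s\Big].
\end{equation}
Given $\mathbf g=(g_1,\dots,g_n)$, let $V^{\mathbf g}$ be the supremum of $\Gamma(u)$ over those $u\in\mathcal A$ that are progressively measurable for the augmented filtration generated by $P,A,\Phi^{g_1},\dots,\Phi^{g_n}$.

Let $\mathcal S(a)$ be the class of signal models with $\int_0^T|dA_t|\le a$ almost surely and $V>0$. Our goal is to estimate
\begin{equation}\label{eq:R}
R_n(a)\triangleq\sup_{g_1,\dots,g_n}\ \inf_{\mathcal S(a)}\frac{V^{\mathbf g}}V,
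\qquad
R^*_n(a)\triangleq\inf_{\mathcal S(a)}\ \sup_{g_1,\dots,g_n}\frac{V^{\mathbf g}}V.
\end{equation}
In $R_n(a)$ the weights may depend on $a$ and on the cost parameters. In $R^*_n(a)$ they may also depend on the signal model. Clearly $R_n(a)\le R_n^*(a)\le1$.

\begin{remark}\label{rem:setup}
\begin{enumerate}
\item For $\ell(u)=\lambda u^2$, and under the parameter assumptions made there, \cite[Theorem~3.2]{NV} gives the optimal rate as a linear combination, with deterministic coefficients, of $X_t$, $Y_t$ and two forecasts. Their weights are $S_{4,3}(T-\cdot)$ and $G_3(T-\cdot)$ in the notation of that paper. Hence $R_2(a)=1$ for all $a$ in the linear model.
\item Consider any system $d\Psi_t=L(t)\Psi_t\,dt+b(t)\,dA_t+d(\text{martingale})$, $\Psi_T=0$, of $n$ backward equations with bounded deterministic coefficients. By variation of constants it carries the same information as $n$ forecasts. So $n$ counts the linear backward equations through which the signal is processed. Exponentially discounted forecasts are covered. Rolling-window forecasts $\E_t[P_{t+h}-P_t]$ are not of the form~\eqref{eq:forecast}.
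\item If $\kappa=\phi=\varrho=0$, pointwise maximization shows that the single forecast with $g\equiv1$ is sufficient, also under Assumption~\ref{ass}. Our results include $\phi=\varrho=0$, so adding transient impact is enough to cause the loss.
\end{enumerate}
\end{remark}

\section{Main results}\label{sec:main}

Introduce the conjugate exponents $p\triangleq1+\delta<2$ and $q\triangleq1+1/\delta>2$, and put
\begin{equation}\label{eq:beta}
\beta_n\triangleq\frac{q/2-1}{1+(n-1)(1+2/q)}
=\frac{1-\delta^2}{2\delta\,((1+3\delta)n-2\delta)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $n\ge1$. There are $c_n,C_n>0$, depending only on $n$ and the cost parameters, such that
\[
c_n\,a^{-\beta_n}\le R_n(a)\le C_n\,a^{-\beta_n}\qquad(a\ge1).
\]
The lower bound is attained with the weights
\[
g_1(t)=e^{-t/T},\qquad g_i(t)=(1-t/T)^2e^{-t/(TH_i)}\quad(2\le i\le n),
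\]
where $H_i=a^{-(i-1)(1+2/q)\beta_n}$. The corresponding strategy is computed from the paths of these forecasts by ordinary differential equations that do not depend on the signal model.
\end{theorem}

The next theorem lets $n$ grow with $a$, and also treats tuned weights.

\begin{theorem}\label{thm:log}
Let Assumption~\ref{ass} hold. There are $c,C>0$, depending only on the cost parameters, such that the following hold for $a\ge2$ and $n\ge1$.
\begin{itemize}
\item[(i)] If $n\ge\log_2a+C$, then $R_n(a)\ge c$.
\item[(ii)] If $\omega\triangleq n/\log a\le1/2$, then
$c\,\omega\le R^*_n(a)\le C\,\omega\log(1/\omega)$.
\end{itemize}
\end{theorem}

Since $R_n\le R_n^*$, we immediately obtain the number of forecasts required.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and fix $\theta\in(0,c]$. The least $n$ with $R_n(a)\ge\theta$ and the least $n$ with $R^*_n(a)\ge\theta$ both have exact order $\log a$ as $a\to\infty$.
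\end{corollary}

\begin{remark}
\begin{enumerate}
\item Under the moment condition of~\cite{NV} alone, no finite number of forecasts guarantees a positive fraction. This remains true with tuned weights and with $\E(\int_0^T|dA|)^2\le1$. Indeed, switch on one of our examples only on an independent event in $\mathcal F_0$ of small probability. This multiplies $V$ by that probability, and $V^{\mathbf g}$ by at most that probability.
\item These are worst-case statements. They do not predict the loss for a particular calibrated signal, and we have not optimized the constants. We do not know whether the factor $\log(1/\omega)$ in Theorem~\ref{thm:log}(ii) can be removed.
\end{enumerate}
\end{remark}

\section{Illustration}\label{sec:ill}

We explain the exponent informally for square-root impact, so $q=3$, and $T=1$. Suppose that the price is known to jump by $z\ge1$. Building a position $\xi$ and unwinding it within a time $h$ earns about
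\[
z\xi-h(\xi/h)^{3/2}-h\xi^2.
\]
The last term comes from transient impact and inventory risk. The best choice is $\xi\approx z^{3/2}$ and $h\approx z^{-1/2}$. The relevant horizon therefore depends on the size of the opportunity, and ranges from $a^{-1/2}$ to $1$. Under linear impact it does not depend on $z$.

Now let the trader use a forecast of horizon $H$ for an opportunity of horizon $h$. The two possible errors have different prices. If $H\gg h$, a jump can be concealed by a slow reversal, and she keeps a fraction $h/H$. If $H\ll h$, a move can be split into $h/H$ small steps with random signs, and she keeps only $(H/h)^{3/2}$.

To keep a fraction $r$, a forecast can thus cover the horizons from $rH$ to $r^{-2/3}H$. One forecast is needed to value the inventory held at the terminal time, and it covers only $[r,1]$. Altogether $n$ forecasts reach down to $r^{1+5(n-1)/3}$. Setting this equal to $a^{-1/2}$ gives $r=a^{-3/(10n-4)}$.

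\begin{center}
\begin{tabular}{ccl}
\toprule
$n$ & order of $R_n(a)$ & horizons in Theorem~\ref{thm:main}\\
\midrule
$1$ & $a^{-1/2}$ & $1$\\
$2$ & $a^{-3/16}$ & $1,\ a^{-5/16}$\\
$3$ & $a^{-3/26}$ & $1,\ a^{-5/26},\ a^{-10/26}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

Rescaling time preserves Assumption~\ref{ass} and the total variation of $A$, so we take $T=1$. An integral without a differential is taken with respect to $dt$ over the whole time interval. We write $\lesssim$ and $\asymp$ for estimates with constants depending only on the cost parameters, unless stated otherwise. Put
\[
\spow{v}{\alpha}\triangleq|v|^\alpha\sgn v,\qquad
\psi(v)\triangleq v^2\wedge|v|^p,\qquad
h(z)\triangleq z^{1-q/2}.
\]
We often use the identities $p(q-1)=q$, $p(q-2)=q-p$ and
\[
z^qh(z)=z^2/h(z)=z^{1+q/2}.
\]

\subsection{Reduction of the performance functional}

For an absolutely continuous process $Z$ with $Z_0=0$, define
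\[
\cG(Z)\triangleq\E\int Z\,dA,\qquad
\cC(Z)\triangleq\int\big(\psi(Z')+Z^2\big)+Z_1^2.
\]

\begin{lemma}\label{lem:red}
The rate $u^0$ exists and is bounded. There are $c_0,C_0>0$ such that for all $u\in\mathcal A$ and $Z=X^u-X^{u^0}$,
\begin{equation}\label{eq:red}
\cG(Z)-C_0\,\E\,\cC(Z)\le\Gamma(u)\le\cG(Z)-c_0\,\E\,\cC(Z).
\end{equation}
\end{lemma}

\begin{proof}
Since $\sup_t|X^u_t|\in L^2$, the integral $\int X^u d\bar M$ has mean zero. Integration by parts gives $J(u)=x\E P_0+\E\int X^udA-\E\mathcal K(u)$, where
\[
\mathcal K(u)=\int\big(\ell(u)+\kappa Y^uu+\phi(X^u)^2\big)+\varrho(X^u_1)^2.
\]
Given $Z$, let $\tilde Y'=-\rho\tilde Y+Z'$ with $\tilde Y_0=0$. The quadratic part of the last three terms of $\mathcal K$, evaluated at $-Z'$, is
\[
\kappa\gamma\Big(\rho\int\tilde Y^2+\tfrac12\tilde Y_1^2\Big)+\phi\int Z^2+\varrho Z_1^2
\ \asymp\ \int Z^2+Z_1^2.
\]
The equivalence follows from $Z_t=\tilde Y_t+\rho\int_0^t\tilde Y_sds$ and $\tilde Y_t=Z_t-\rho\int_0^te^{-\rho(t-s)}Z_sds$.

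Thus $\mathcal K$ is strictly convex, continuous and coercive on $L^p[0,1]$, and has a unique minimizer $u^0$. The first order condition expresses $\ell'(u^0)$ as a continuous function, so $u^0$ is bounded. Expand $\mathcal K$ around $u^0$. The linear terms cancel, and the remainder of $\ell$ is
\[
\ell(u^0-v)-\ell(u^0)+\ell'(u^0)v
\asymp v^2\int_0^1(1-s)(1+s|v|)^{\delta-1}ds\asymp\psi(v).
\]
Hence $\mathcal K(u)-\mathcal K(u^0)\asymp\cC(Z)$.
\end{proof}

We record three elementary facts. By Young's inequality, for functions $F,D$, a number $\alpha$ and $\eps>0$,
\begin{equation}\label{eq:young}
\Big|\int(FZ'+DZ)+\alpha Z_1\Big|
\le\eps\,\cC(Z)+C_\eps\Big(\int(F^2+|F|^q+D^2)+\alpha^2\Big).
\end{equation}
For a signed measure $\pi$ on $[\tau,1]$,
\begin{equation}\label{eq:parts}
\int Z\,d\pi=\pi([\tau,1])\,Z_\tau+\int_\tau^1\pi((t,1])\,Z'_t\,dt.
\end{equation}
These two imply $V<\infty$ on $\mathcal S(a)$. Finally, let $0\le\Lambda\le1$ vanish at $0$, at $1$, and outside an interval of length $4h(z)$, and let $|\Lambda'|\le1/h(z)$. Then
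\begin{equation}\label{eq:tent}
\cC(\theta z^{q/2}\Lambda)\le8\,\theta^pz^{1+q/2}\qquad(0\le\theta\le1).
\end{equation}

Both halves of Theorem~\ref{thm:main} use the following scales. For $r\in(0,1]$ and $1\le i\le n$, define $H_i$ and $z_i$ by
\begin{equation}\label{eq:scales}
H_i=r^{(i-1)(1+2/q)},\qquad h(z_i)=rH_i.
\end{equation}
Then $H_{i+1}=r^{2/q}h(z_i)$ for $i<n$, and $z_n=r^{-1/\beta_n}$.

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

In this subsection constants may depend on $n$. Fix weights $g_1,\dots,g_n$ and a sufficiently small $r$. We construct a signal with
\begin{equation}\label{eq:goal}
\int|dA|\lesssim z_n,\qquad V>0,\qquad V^{\mathbf g}\lesssim rV.
\end{equation}
Taking $r$ to be a large multiple of $a^{-\beta_n}$ then proves the bound for large $a$. For bounded $a$ it follows from $R_n\le1$.

\emph{Step 1: invisible patterns.}
Let $\tau\in\mathcal T\triangleq[1-4r,1-3r]$ and put $H_{n+1}\triangleq0$. Let $\nu_1$ be the unit mass at $1$, and let $\nu_{n+1}$ be the unit mass at $\tau$. For $2\le j\le n$ let $\nu_j$ be the uniform distribution on $[\tau,\tau+H_j]$. There is a nontrivial combination $\pi_\tau=\sum_{j=1}^{n+1}b_j\nu_j$ with
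\begin{equation}\label{eq:invisible}
\int g_k\,d\pi_\tau=0\qquad(1\le k\le n).
\end{equation}
The sums $s_i=\sum_{j>i}b_j$, $0\le i\le n$, do not all vanish. Normalize so that $s_i=1=\max_k|s_k|$ for some $i$, which we call the \emph{type} of $\tau$. Then $|b_j|\le2$ for all $j$.

For $\sigma>0$ and times $\tau_1<\dots<\tau_N$ in $\mathcal T$, take independent symmetric signs $\eta_1,\dots,\eta_N$ and set
\[
dA=\sigma\sum_{l=1}^N\eta_l\,\pi_{\tau_l},\qquad P=A.
\]
Let every $\mathcal F_t$ be generated by all the signs, so that $A$ is predictable. By~\eqref{eq:invisible}, the $l$-th pattern contributes nothing to the price or the forecasts before $\tau_l$. For a strategy allowed in $V^{\mathbf g}$, the position $Z_{\tau_l}$ is therefore a function of $\eta_1,\dots,\eta_{l-1}$. In particular,
\begin{equation}\label{eq:blind}
\E[\eta_lZ_{\tau_l}]=0.
\end{equation}

\emph{Step 2: type $0$.}
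Suppose some $\tau$ has type $0$, and use it with $N=\sigma=1$. The measure $\pi_\tau$ has mass $1$ and is carried by $[\tau,1]$, an interval of length at most $4r$. By \eqref{eq:red}--\eqref{eq:parts} and~\eqref{eq:blind}, $V^{\mathbf g}\lesssim r$. The strategy $Z_t=\theta\eta_1\min(t/\tau,1)$, with a small constant $\theta$, gives $V\gtrsim1$. So~\eqref{eq:goal} holds.

\emph{Step 3: type $i\ge1$.}
Write $z=z_i$ and $h=h(z_i)\le r$. Suppose $\tau_1,\dots,\tau_N$ have type $i$, lie in an interval of length $h$, and are at least $H_{i+1}$ apart. If $i=n$ we take $N=1$. Put $\sigma=z/\sqrt N$.

We have $N\le2r^{-2/q}$. By~\eqref{eq:scales}, $z_1\ge r^{-1/q}$ and $z_{j+1}/z_j\ge r^{-1/q}$. It follows that $\sigma\gtrsim1$ and $\int|dA|\lesssim z\sqrt N\lesssim z_n$.

Split each pattern into a fine part $\sum_{j>i}b_j\nu_j$ and a coarse part $\sum_{j\le i}b_j\nu_j$. The fine part has mass $1$ and is carried by $[\tau_l,\tau_l+H_{i+1}]$. The coarse part consists of a bounded atom at $1$ and a density $D_l$ with $\|D_l\|_\infty+\|D_l\|_2^2\lesssim1/H_i$. Applying~\eqref{eq:parts} to the fine parts gives
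\[
\int Z\,dA=\sigma\sum_l\eta_lZ_{\tau_l}+\int(FZ'+DZ)+\alpha Z_1.
\]
Here $|F|\lesssim\sigma$, and $F$ vanishes outside a set of measure $NH_{i+1}$. Orthogonality of the signs gives $\E[\int D^2+\alpha^2]\lesssim\sigma^2N/H_i$. By \eqref{eq:red}, \eqref{eq:young} and~\eqref{eq:blind},
\begin{equation}\label{eq:Vg}
V^{\mathbf g}\lesssim\sigma^qNH_{i+1}+\frac{z^2}{H_i}
=z^{1+q/2}\Big(N^{1-q/2}\frac{H_{i+1}}h+r\Big).
\end{equation}

For the fully informed trader, let $\Lambda$ be the trapezoid that equals $1$ on $[\tau_1,\tau_1+2h]$ and vanishes outside $(\tau_1-h,\tau_1+3h)$. Take $Z=\theta z^{q/2}\sgn(\sum_l\eta_l)\Lambda$. By Khintchine's inequality, the fine parts contribute at least a constant times $\theta z^{1+q/2}$ to $\cG(Z)$. Since $|\int\Lambda D_l|\lesssim h/H_i=r$, the coarse parts contribute $O(\theta z^{q/2}\sigma\sqrt N\,r)=O(\theta rz^{1+q/2})$. For small $r$ and a small constant $\theta$, \eqref{eq:red} and~\eqref{eq:tent} yield
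\begin{equation}\label{eq:Vfull}
V\gtrsim z^{1+q/2}.
\end{equation}

\emph{Step 4: choice of the times.}
If some $\tau$ has type $n$, then \eqref{eq:Vg} and~\eqref{eq:Vfull} give~\eqref{eq:goal}, because $H_{n+1}=0$. It remains to treat the case where all types lie in $\{1,\dots,n-1\}$.

For some $i$, the times of type $i$ have outer measure at least $r/n$. Cover $\mathcal T$ by at most $2r/h$ intervals of length $h=h(z_i)$. In one of them these times have outer measure at least $h/(2n)$. A maximal $H_{i+1}$-separated subset of them has
\[
N\ge\frac h{4nH_{i+1}}=\frac{r^{-2/q}}{4n}
\]
elements. Hence $N^{1-q/2}H_{i+1}/h\lesssim r^{1-2/q}r^{2/q}=r$, and~\eqref{eq:goal} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

We split an arbitrary strategy into pieces of different sizes, and bound the gain of each piece by the gain of a rule that uses one forecast.

A \emph{bridge} is an absolutely continuous path $B$ with $B_0=B_1=0$ and $B'\in L^p$. Put
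\[
[B]\triangleq|B'|+\frac{|B|}{1-t},\qquad\cE(B)\triangleq\int\big([B]^p+B^2\big).
\]
By Hardy's inequality, $\cE(B)\asymp\int(|B'|^p+B^2)\ge\cC(B)$. For $H>0$ let
\[
k^H(t)\triangleq\frac1H+\frac2{1-t},\qquad g^H(t)\triangleq(1-t)^2e^{-t/H},
\]
and note that $|B'+k^HB|\le2[B]+|B|/H$. The solution of $B'+k^HB=w$, $B_0=0$, is $B_t=\int_0^t g^H(t)g^H(s)^{-1}w_s\,ds$. It satisfies
\begin{equation}\label{eq:schur}
\|B\|_\alpha\le H\|w\|_\alpha,\qquad\|[B]\|_\alpha\le5\|w\|_\alpha\qquad(1\le\alpha\le\infty).
\end{equation}
Indeed, on $\{s<t\}$ the kernels $H^{-1}e^{-(t-s)/H}$ and $(1-t)/(1-s)^2$ have integral at most $1$ in each variable. So the maps $w\mapsto B/H$ and $w\mapsto B/(1-t)$ are contractions on $L^\alpha$. In particular, $B$ is a bridge when $w\in L^p$.

The next two lemmas are pathwise, and their constructions preserve adaptedness. They are proved in Section~\ref{sec:decomp}. Write $\cC^+(W)\triangleq\cC(W)+\int|W|^q$.

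\begin{lemma}\label{lem:terminal}
Every $Z$ with $Z_0=0$ and $\cC(Z)<\infty$ can be written as $Z=W+B$, where $B$ is a bridge and $\cC^+(W)+\cE(B)\lesssim\cC(Z)$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
For every bridge $B$ there are bridges $B^{(z)}$, $z>0$, with
\[
[B^{(z)}]\le5z^{q-1},\qquad|B^{(z)}|\le z^{q/2},\qquad\cE(B^{(z)})\lesssim\cE(B).
\]
The errors $e(z)\triangleq\int\big(z[B-B^{(z)}]+z^{q/2}|B-B^{(z)}|\big)$ satisfy $\sum_{j\in\mathbb Z}e(2^jz)\lesssim\cE(B)$ for every $z>0$.
\end{lemma}

Fix a signal model in $\mathcal S(a)$. Let $(g,k)$ be either $(e^{-t},1)$ or $(g^H,k^H)$, and put $\zeta\triangleq\Phi^g/g$ on $[0,1)$. Since $g$ decreases, $|\zeta|\le a$. If $Z$ is adapted, $Z_0=0$ and $w=Z'+kZ\in L^1(\mathbb P\otimes dt)$, then $Z_s=\int_0^sg(s)g(t)^{-1}w_t\,dt$. Fubini's theorem and conditioning give
\begin{equation}\label{eq:gain}
\cG(Z)=\E\int\zeta\,(Z'+kZ).
\end{equation}

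By a \emph{rule} we mean a process $\xi$ with $\xi_0=0$ and bounded derivative that is computed pathwise and causally from forecasts. Suppose $\E\,\cC(\xi)\le K\cG(\xi)$. Since $\cC(\theta\xi)\le\theta^p\cC(\xi)$ for $\theta\le1$, \eqref{eq:red} provides $\theta=\theta(K)>0$ with
\begin{equation}\label{eq:shrink}
\Gamma(u^0-\theta\xi')\ge\tfrac\theta2\,\cG(\xi).
\end{equation}

Several of our rules have the feedback form
\begin{equation}\label{eq:feedback}
\xi'+k\xi=f(S),\qquad S\triangleq\zeta-\xi,\qquad\xi_0=0,
\end{equation}
with $f$ odd, increasing and locally Lipschitz. The solution satisfies $|\xi|\le\sup|\zeta|$, so it is global and $f(S)$ is bounded. Its derivative is bounded as well, by~\eqref{eq:schur} if $k=k^H$. Substituting $\zeta=S+\xi$ and integrating by parts, we obtain
\begin{align}
\int\zeta(\xi'+k\xi)&=\int\big(Sf(S)+k\xi^2\big)+\tfrac12\xi_1^2,\label{eq:own}\\
\int\zeta(Z'+kZ)&=\int\big(S(Z'+kZ)-f(S)Z+2k\xi Z\big)+\xi_1Z_1.\label{eq:other}
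\end{align}

We also need a pointwise inequality. If $s\ge0$, $0\le v\le Kz^{q-1}$ and $0\le b\le Kz^{q/2}$, then
\begin{equation}\label{eq:capped}
sv+s^{q/2}b\le\eps(v^p+b^2)+C_{\eps,K}\,\frac{s^{1+q/2}}{h(z)}.
\end{equation}
For $s\le z$ this follows from Young's inequality and $s^q\le s^{1+q/2}/h(z)$. For $s>z$ it follows from the bounds on $v$ and $b$.

\begin{lemma}\label{lem:first}
There is a rule $\xi$ that uses only the weight $e^{-t}$, satisfies $\E\,\cC(\xi)\lesssim\cG(\xi)$, and has the following properties for all $\eps,K>0$.
\begin{itemize}
\item[(i)] If $W$ is adapted, $W_0=0$ and $\E\,\cC^+(W)<\infty$, then
\[
\cG(W)\le\eps\,\E\,\cC^+(W)+C_\eps\,\cG(\xi).
\]
\item[(ii)] If $z\ge1$ and $B$ is an adapted bridge with $[B]\le Kz^{q-1}$ and $|B|\le Kz^{q/2}$, then
\[
\cG(B)\le\eps\,\E\,\cE(B)+C_{\eps,K}\,\cG(\xi)/h(z).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi$ be the sum of the two solutions $\xi^\alpha$ of~\eqref{eq:feedback} with $k=1$ and $f(S)=S+\spow S\alpha$, for $\alpha\in\{q-1,q/2\}$. By~\eqref{eq:own},
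\[
\cG(\xi^\alpha)=\E\Big[\int\big(S^2+|S|^{1+\alpha}+(\xi^\alpha)^2\big)+\tfrac12(\xi^\alpha_1)^2\Big].
\]
Since $1\le\alpha\le q-1$, we have $\psi(|S|^\alpha)\le S^2+|S|^{1+\alpha}$. Hence $\E\,\cC(\xi^\alpha)\lesssim\cG(\xi^\alpha)$.

The right-hand side of~\eqref{eq:other} equals
\[
\int\big(SZ'-\spow S\alpha Z+2\xi^\alpha Z\big)+\xi^\alpha_1Z_1.
\]
For (i), take $\alpha=q-1$ and use~\eqref{eq:young} together with $|S|^{q-1}|W|\le\eps|W|^q+C_\eps|S|^q$. For (ii), take $\alpha=q/2$. Apply~\eqref{eq:capped} to the first two terms and Young's inequality to the third, noting that $h(z)\le1$.
\end{proof}

The following lemma gives the range of sizes that one further forecast covers.

\begin{lemma}\label{lem:band}
Let $H,r\in(0,1]$, and define $z_-\le z_*\le z_+$ by
\[
h(z_-)=r^{-2/q}H,\qquad h(z_*)=H,\qquad h(z_+)=rH.
\]
There is a rule $\xi$ that uses only the weight $g^H$, satisfies $\E\,\cC(\xi)\lesssim\cG(\xi)$, and has the following property. Let $(\underline z,\overline z)$ be $(z_-,z_*)$ or $(z_*,z_+)$. If $B$ is an adapted bridge with $[B]\le K\overline z^{\,q-1}$ and $|B|\le K\overline z^{\,q/2}$, then for every $\eps>0$,
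\[
\cG(B)\le2\,\E\int\big(\underline z\,[B]+\underline z^{q/2}|B|\big)
+\eps\,\E\,\cE(B)+C_{\eps,K}\,\frac{\cG(\xi)}r.
\]
The constants do not depend on $H$ or $r$.
\end{lemma}

\begin{proof}
Measure time in units of $H$, positions in units of $z_*^{q/2}$, and $\zeta,z_\pm$ in units of $z_*$. The integral in~\eqref{eq:gain}, the energy $\cE$ and the first integral in the claim all scale by $z_*^{1+q/2}$. We may thus work on $[0,L]$, where $L=1/H\ge1$, with $k=1+2/(L-t)$, $[B]=|B'|+|B|/(L-t)$, and
\[
z_*=1,\qquad h(z_+)=r,\qquad z_-^{q(q-2)/4}=r.
\]
All estimates below are pathwise. We call $\int\zeta(B'+kB)$ the payoff of $B$.

\emph{Step 1: the range $(1,z_+)$.}
Let $\xi^{\rm f}$ solve~\eqref{eq:feedback} with $f(S)=\sgn(S)(|S|^{q-1}\wedge|S|^{q/2})$. Its payoff is
\[
G_1\triangleq\int\big(Sf(S)+k(\xi^{\rm f})^2\big).
\]
Since $|f(S)|^p\le Sf(S)$, \eqref{eq:schur} gives $\cE(\xi^{\rm f})\lesssim G_1$.

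Apply~\eqref{eq:other} to $B$. Where $|S|\le1$, the first two terms of the integrand are at most $2[B]+2|B|$. Where $|S|>1$, they are at most $2|S|[B]+2|S|^{q/2}|B|$, and we use~\eqref{eq:capped} with $z=z_+$. For the last term,
\[
2k|\xi^{\rm f}B|\le\eps\,rkB^2+\frac{k(\xi^{\rm f})^2}{\eps r},\qquad
rkB^2\le2B^2+r^2[B]^2\le2B^2+K^{2-p}[B]^p.
\]
The final inequality holds because $z_+^{(q-1)(2-p)}=z_+^{q-2}=r^{-2}$. After renaming $\eps$, the payoff of $B$ is at most
\begin{equation}\label{eq:upperband}
2\int([B]+|B|)+\eps\,\cE(B)+C_{\eps,K}\,G_1/r.
\end{equation}

\emph{Step 2: the range $(z_-,1)$.}
Define a myopic rule by
\[
(\xi^{\rm m})'+k\xi^{\rm m}=\sgn(\zeta)(|\zeta|^{q-1}\wedge1).
\]
Its payoff is $G_2\triangleq\int|\zeta|^q\wedge|\zeta|$. By~\eqref{eq:schur}, $|\xi^{\rm m}|\le1$ and $\int([\xi^{\rm m}]^p+|\xi^{\rm m}|^p)\lesssim G_2$. Thus $\cE(\xi^{\rm m})\lesssim G_2$.

Put $\zeta^\circ\triangleq\zeta1_{\{|\zeta|\le1\}}$. For every bridge with $[B],|B|\le K$,
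\begin{equation}\label{eq:myopic}
\Big|\int\zeta(B'+kB)-\int\zeta^\circ B\Big|
\le\int\big(2|\zeta|[B]+|\zeta-\zeta^\circ||B|\big)
\le\eps\,\cE(B)+C_{\eps,K}G_2.
\end{equation}
Next let
\[
U'=\zeta^\circ-\spow U{q/2},\qquad U_0=0,
\]
so that $|U|\le1$, and set $\mu\triangleq q(q+2)/4$. Where $|U|>z_-$ we have $|U|^q\le|U|^\mu/r$. We integrate by parts and use Young's inequality on that set to get
\begin{equation}\label{eq:lowerband}
\begin{aligned}
\int\zeta^\circ B&=\int\big(-UB'+\spow U{q/2}B\big)\\
&\le\int\big(z_-[B]+z_-^{q/2}|B|\big)+\eps\,\cE(B)+\frac{C_\eps}r\int|U|^\mu.
\end{aligned}
\end{equation}

\emph{Step 3: a rule that earns $\int|U|^\mu$.}
Let $\alpha\triangleq q^2/4$ and $\chi(t)\triangleq1\wedge(L-t)$, and define the trend-following rule
\[
\xi^{\rm t}\triangleq\chi\,\spow U\alpha.
\]
It is a bridge with $[\xi^{\rm t}],|\xi^{\rm t}|\lesssim1$. Since $\alpha+q/2=\mu$, integration by parts gives
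\[
G_3\triangleq\int\zeta^\circ\xi^{\rm t}
=\int\chi|U|^\mu+\frac1{\alpha+1}\int_{L-1}^L|U|^{\alpha+1}dt.
\]
As $\alpha+1\le\mu$ and $|U|\le1$, we have $G_3\gtrsim\int|U|^\mu$. To bound the cost, note that
\[
|(\xi^{\rm t})'|\lesssim|U|^{\alpha-1}|\zeta^\circ|+|U|^{\mu-1}+|U|^\alpha1_{[L-1,L]}.
\]
Young's inequality and the identity $(\alpha-1)q/(q-2)=\mu$ give
\[
\big(|U|^{\alpha-1}|\zeta^\circ|\big)^p\le|U|^\mu+|\zeta^\circ|^q.
\]
Moreover $p(\mu-1)\ge\mu$, $p\alpha\ge\alpha+1$ and $2\alpha\ge\mu$, because $\mu\ge q$, $\alpha\ge q-1$ and $q\ge2$. With Hardy's inequality we obtain $\cE(\xi^{\rm t})\lesssim G_2+G_3$.

Apply~\eqref{eq:myopic} to $\xi^{\rm t}$ with a small $\eps$. It shows that the payoff of $\xi^{\rm t}$ is at least $G_3/2-C'G_2$, where $C'$ depends only on $q$. Hence
\[
\xi\triangleq\xi^{\rm f}+(C'+1)\,\xi^{\rm m}+\xi^{\rm t}
\]
has payoff at least $(G_1+G_2+G_3)/2$, and $\cE(\xi)\lesssim G_1+G_2+G_3$. The lemma follows from \eqref{eq:upperband}--\eqref{eq:lowerband} on returning to the original units and taking expectations.
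\end{proof}

\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:main}.}
Take $r=a^{-\beta_n}$ in~\eqref{eq:scales}, so that $z_n=a$. Let $\xi$ be the sum of the rule of Lemma~\ref{lem:first} and the rules of Lemma~\ref{lem:band} for $H=H_2,\dots,H_n$. Each summand has nonnegative $\cG$, and $\E\,\cC(\xi)\le C_n\cG(\xi)$.

For $H=H_i$ we have $z_-=z_{i-1}$ and $z_+=z_i$. Inserting the corresponding points $z_*$ between the $z_i$ gives levels
\[
z_1=\bar z_1\le\bar z_2\le\dots\le\bar z_{2n-1}=a.
\]
Let $u\in\mathcal A$, and write $Z=X^u-X^{u^0}=W+B$ as in Lemma~\ref{lem:terminal}. For $M\ge1$ put $\Delta_j\triangleq B^{(M\bar z_{j+1})}-B^{(M\bar z_j)}$, so that
\[
Z=W+B^{(Mz_1)}+\sum_{j=1}^{2n-2}\Delta_j+\big(B-B^{(Ma)}\big).
\]
Lemma~\ref{lem:first} applies to the first two terms, with $h(z_1)=r$ and $K=10M^{q-1}$. Lemma~\ref{lem:band} applies to $\Delta_j$, with $(\underline z,\overline z)=(\bar z_j,\bar z_{j+1})$ and the same $K$. By Lemma~\ref{lem:trunc}, $\cE(\Delta_j)\lesssim\cE(B)$ and
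\[
\int\big(\bar z_j[\Delta_j]+\bar z_j^{q/2}|\Delta_j|\big)
\le\frac{e(M\bar z_j)+e(M\bar z_{j+1})}M\lesssim\frac{\cE(B)}M.
\]
For the last term, \eqref{eq:gain} with $k=1$ and $|\zeta|\le a$ gives
\begin{equation}\label{eq:top}
\cG(B-B^{(z)})\le\E\,e(z)/M\lesssim\E\,\cE(B)/M\qquad(z\ge Ma).
\end{equation}
Adding these bounds,
\[
\cG(Z)\le Cn\,(\eps+1/M)\,\E\,\cC(Z)+C_{\eps,M}\,\cG(\xi)/r.
\]
Choose $M$ and $\eps$ with $Cn(\eps+1/M)\le c_0$. Then~\eqref{eq:red} gives $V\le C_n\cG(\xi)/r$. By~\eqref{eq:shrink}, the rate $u^0-\theta\xi'$ gains at least $c_nrV$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

In this subsection no constant depends on $n$.

\emph{Step 1: the lower bounds.}
Let $M\ge1$ and $j_*\triangleq\lceil\log_2(Ma)\rceil$. For $0\le j<j_*$, let $\zeta^j$ and $k_j$ correspond to the weight $g^H$ with $H=h(2^j)$. Define the threshold rule
\[
(\xi^j)'+k_j\xi^j=2^{j(q-1)}\sgn(\zeta^j)\,1_{\{|\zeta^j|>2^j/M\}}.
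\]
Then $\cG(\xi^j)=2^{j(q-1)}\E\int|\zeta^j|1_{\{|\zeta^j|>2^j/M\}}$. By~\eqref{eq:schur},
\[
[\xi^j]\lesssim2^{j(q-1)},\qquad|\xi^j|\le2^{jq/2},\qquad
\E\int\big(2^j[\xi^j]+2^{jq/2}|\xi^j|\big)\lesssim M\cG(\xi^j).
\]
For $v_j\ge0$ and $\alpha\ge1$ we have $(\sum_jv_j)^\alpha\le\alpha\sum_jv_j(\sum_{i\le j}v_i)^{\alpha-1}$. Apply this to $[\xi^j]$ with $\alpha=p$ and to $|\xi^j|$ with $\alpha=2$. Let $\xi^{j_*}$ denote the rule of Lemma~\ref{lem:first}. For every $\mathcal J\subset\{0,\dots,j_*\}$ we obtain
\begin{equation}\label{eq:synth}
\E\,\cC\Big(\sum_{j\in\mathcal J}\xi^j\Big)\lesssim M\sum_{j\in\mathcal J}\cG(\xi^j).
\end{equation}

Decompose an arbitrary strategy as
\[
Z=(W+B^{(1)})+\sum_{j<j_*}\Delta_j+\big(B-B^{(2^{j_*})}\big),\qquad
\Delta_j\triangleq B^{(2^{j+1})}-B^{(2^j)}.
\]
Since $|B^{(1)}|\le1$, we have $\cC^+(W+B^{(1)})\lesssim\cC(Z)$, so Lemma~\ref{lem:first}(i) handles the first term. The last term is covered by~\eqref{eq:top}. By Lemma~\ref{lem:trunc}, $w_j=\Delta_j'+k_j\Delta_j$ satisfies $|w_j|\lesssim2^{j(q-1)}$ and $2^j\int|w_j|\lesssim e(2^j)+e(2^{j+1})$. Splitting~\eqref{eq:gain} at $|\zeta^j|=2^j/M$ gives
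\[
\cG(\Delta_j)\lesssim\E\big[e(2^j)+e(2^{j+1})\big]/M+\cG(\xi^j).
\]
The errors sum to $O(\E\,\cE(B)/M)$. For a large constant $M$ and a small $\eps$, \eqref{eq:red} therefore gives
\[
V\lesssim\sum_{j=0}^{j_*}\cG(\xi^j).
\]
Together with \eqref{eq:synth} and~\eqref{eq:shrink} this proves (i). If the weights may depend on the signal model, keep only the $n$ rules with the largest $\cG(\xi^j)$. This gives $R_n^*(a)\gtrsim n/(j_*+1)\gtrsim\omega$.

\emph{Step 2: one signal for all weights.}
Let $Q\ge4$ be a large integer. Put $m=nQ$, $r=Q^{-q-1}$ and $\tau=1/2$. In place of~\eqref{eq:scales} use $H_j=r^{2j}$ and $h(z_j)=rH_j$. Let $\nu_j$ be uniform on $[\tau,\tau+H_j]$.

Draw $I\in\{1,\dots,m\}$ with $\mathbb P(I=i)$ proportional to $z_i^{-1-q/2}$. Given $I=i$, draw independent $s_1,\dots,s_m$, with $s_j$ uniform on $[-Q^{|i-j|},Q^{|i-j|}]$. Let all these variables be $\mathcal F_0$-measurable, and set
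\[
dA=z_I\,\pi,\qquad\pi=\sum_{j=1}^ms_j(\nu_{j+1}-\nu_j),\qquad P=A.
\]
Then $\int|dA|\le2mQ^mz_m\le Q^{CnQ}$.

Condition on $I=i$, and write $z=z_i$ and $h=h(z_i)$. The part of $\pi$ made of the $\nu_j$ with $j>i$ has mass $s_i$. Its tail function $F$ on $[\tau,1]$ and the density $D$ of the remaining part satisfy, for $\alpha\in\{2,q\}$,
\[
\|F\|_\alpha\le2\sum_{j>i}Q^{j-i}H_j^{1/\alpha}\lesssim QH_{i+1}^{1/\alpha},\qquad
\|D\|_2\le2\sum_{j\le i}Q^{i-j+1}H_j^{-1/2}\lesssim QH_i^{-1/2}.
\]
Since $H_{i+1}/h=h/H_i=Q^{-q-1}$, \eqref{eq:young} and~\eqref{eq:parts} give
\begin{equation}\label{eq:jump}
\Big|\int Z\,dA-z\,s_iZ_\tau\Big|\le\eps\,\cC(Z)+C_\eps\,z^{1+q/2}/Q.
\end{equation}
Take $Z=\theta z^{q/2}\sgn(s_i)\Lambda$, where $\Lambda$ is the tent of height $1$ and half-width $h$ centred at $\tau$. By \eqref{eq:tent} and~\eqref{eq:jump}, the fully informed trader has conditional gain $\gtrsim z^{1+q/2}$, provided $Q$ exceeds a constant $Q_0$.

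Now fix any weights, and define an $n\times m$ matrix $\mathbf G$ by $\mathbf Gs=(\int g_k\,d\pi)_{k\le n}$. For a strategy allowed in $V^{\mathbf g}$, the position $Z_\tau$ is a function of $(I,\mathbf Gs)$. In expectation we may therefore replace $s_i$ in~\eqref{eq:jump} by $\hat s_i\triangleq\E[s_i\,|\,\mathbf Gs,\,I=i]$, where $|\hat s_i|\le1$. Use $|Z_\tau|\le\int_\tau^{\tau+h}(|Z'|+|Z|/h)\,dt$ and Young's inequality. The conditional gain of the strategy is then
\begin{equation}\label{eq:condgain}
\lesssim z^{1+q/2}\big(\E[\hat s_i^2\,|\,I=i]+1/Q\big).
\end{equation}

\emph{Step 3: at most $n$ sizes are resolved.}
Call $i$ \emph{resolved} if the row space of $\mathbf G$ contains a vector $v$ with $v_i=1$ and $|v_j|\le\frac14Q^{1-|i-j|}$ for $j\ne i$. Restricted to the resolved coordinates, these vectors form a strictly diagonally dominant matrix. They are thus linearly independent, and at most $n$ indices are resolved.

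If $i$ is not resolved, then $|v_i|\le4\max_{j\ne i}Q^{|i-j|-1}|v_j|$ on the row space. By the Hahn--Banach theorem there is $b\in\ker\mathbf G$ with
\[
b_i=1,\qquad\sum_{j\ne i}Q^{-|i-j|}|b_j|\le4/Q.
\]
The map $s\mapsto s-2s_ib$ changes the sign of $s_i$ and preserves $\mathbf Gs$. Given $s_i$, it shifts each other coordinate by at most $2|b_j|$. Hence it changes the conditional law of $s$ by at most $4/Q$ in total variation distance. It also changes the sign of $s_i\hat s_i\in[-1,1]$. Therefore
\[
\E[\hat s_i^2\,|\,I=i]=\E[s_i\hat s_i\,|\,I=i]\le4/Q.
\]

The product $\mathbb P(I=i)\,z_i^{1+q/2}$ does not depend on $i$. Averaging~\eqref{eq:condgain} over $I$ gives
\[
V^{\mathbf g}/V\lesssim n/m+1/Q=2/Q
\]
for all weights. Take the largest integer $Q$ with $CnQ\log Q\le\log a$. If $Q\ge\max(4,Q_0)$, the signal lies in $\mathcal S(a)$ and $1/Q\lesssim\omega\log(1/\omega)$. Otherwise $\omega$ is bounded below, and the upper bound in (ii) follows from $R_n^*\le1$. \qed

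\subsection{Decomposing a strategy}\label{sec:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:terminal}]
Let $b(t)\triangleq(1-t)^{-1/(q-2)}\ge1$, so that $b'=b^{q-1}/(q-2)$. Put
\[
W\triangleq(-b)\vee(Z\wedge b),\qquad B\triangleq Z-W.
\]
Then $|W|,|B|\le|Z|$, and $B$ vanishes at $0$ and near $1$. On $\{|Z|\le b\}$ we have $W'=Z'$ and $B'=0$ almost everywhere. On $\{|Z|>b\}$ we have $|W'|^p\lesssim b^q=|W|^q$ and $|Z'|^p\le\psi(Z')+Z^2$. It therefore suffices to prove $\int|W|^q\lesssim\cC(Z)$.

Let $v_1(t)$ and $v_2(t)$ be the averages over $[t,1]$ of $|Z'|1_{\{|Z'|\le1\}}$ and $|Z'|1_{\{|Z'|>1\}}$. Then $|Z_t|\le|Z_1|+v_1+(1-t)v_2$ and $v_1\le1$. Since $b^{q-p}=(1-t)^{-p}$,
\[
|W|^q\lesssim(|Z_1|\wedge b)^q+v_1^q+\big((1-t)v_2\big)^pb^{q-p}
\le(|Z_1|\wedge b)^q+v_1^2+v_2^p.
\]
Splitting at $1-t=|Z_1|^{2-q}$ shows that the first term has integral $\lesssim Z_1^2$. By Hardy's inequality in $L^2$ and $L^p$, the other two have integral $\lesssim\int\psi(Z')$.
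\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $k=k^{h(z)}$ and $w=B'+kB$. Define $B^{(z)}$ by
\[
(B^{(z)})'+kB^{(z)}=w\,1_{\{|w|\le z^{q-1}\}},\qquad B^{(z)}_0=0.
\]
The two pointwise bounds follow from~\eqref{eq:schur}. The difference $B-B^{(z)}$ solves the same equation with right-hand side $\tilde w=w1_{\{|w|>z^{q-1}\}}$. Since $|w|\le2[B]+z^{q/2-1}|B|$,
\begin{equation}\label{eq:wtilde}
|\tilde w|\le4[B]\,1_{\{4[B]>z^{q-1}\}}+2z^{q/2-1}|B|\,1_{\{2|B|>z^{q/2}\}}.
\end{equation}
By~\eqref{eq:schur}, $e(z)\le6z\int|\tilde w|$. Multiply~\eqref{eq:wtilde} by $z$ and sum over a dyadic sequence of levels. At each time the two geometric series are bounded by multiples of $[B]^p$ and $B^2$. This proves the bound on $\sum_je(2^jz)$.

Next, \eqref{eq:wtilde} and $p(q/2-1)=(2-p)q/2$ give $\int|\tilde w|^p\lesssim\cE(B)$. Hence $\int[B^{(z)}]^p\lesssim\cE(B)$ by~\eqref{eq:schur}. Finally, distinguishing whether $|B^{(z)}|\le2|B|$ or not,
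\[
(B^{(z)})^2\le4B^2+2z^{q/2}|B-B^{(z)}|.
\]
Thus $\int(B^{(z)})^2\le4\cE(B)+2e(z)\lesssim\cE(B)$.
\end{proof}

\end{document}
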